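# A Superpolynomial Price of Privacy for Sublinear Graph Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can every sublinear approximation algorithm for a low-sensitivity graph parameter be made differentially private with polynomial overhead? We show that the answer is no. We construct a parameter of edge sensitivity 1 and magnitude $\Theta(n^{0.99})$ that can be 2-approximated on every $n$-vertex graph with $n^{o(1)}$ queries. For a privacy budget $\epsilon=n^{-o(1)}$, every $\epsilon$-edge private algorithm needs $n^{\Omega(1)}$ queries to achieve any fixed ratio below 4. Ratio 4 is attainable without looking at the graph. The separation is unconditional and already holds for a one-bit answer that is unaffected by $n^{0.99}$ edge edits. We also identify adaptivity as the obstacle. For sufficiently tolerant algorithms that read $q$ bits of a table in $r$ rounds, privacy costs $(q/\epsilon)^{O(r)}$ queries, and the exponent must grow linearly in $r$.

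## 1 INTRODUCTION

Algorithms for large social or financial networks must often read little of the graph and also reveal little about any one relationship. These goals appear to support each other, since an edge that is never examined cannot leak. Sivasubramaniam, Li and He [13] gave the first evidence for this. They made Feige's $(2+\alpha)$-approximation of the average degree [8] differentially private with essentially the same ratio and query complexity. They then asked for a general privacy amplification principle for sampling from graphs.

Later work has been largely positive. Private sublinear estimators are known for matching size and vertex cover [3]. Amplification theorems are known for induced subgraphs, random walks and bounded-depth searches, and they reach polynomially small $\epsilon$ with constant overhead [9]. An approximation scheme for a low-sensitivity real function can be privatized whenever its error can be tuned to be small [4, 15]. As noted in [4], that approach does not cover algorithms with a fixed ratio, such as Feige's.

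The natural general statement would be the following. *If a $q$-query algorithm computes a bit, and stays correct under a sufficiently large polynomial number of edits, then the bit can be computed privately with $\mathrm{poly}(q,1/\epsilon,\log n)$ queries.*

Earlier lower bounds do not decide this. Blocki, Fichtenberger, Grigorescu and Mukherjee [2] separate private from non-private query complexity, but their output is a long vector and their gap is polynomial: $\tilde O(N^{2/3})$ against $\tilde\Omega(N)$ on inputs of size $N$. The bounds in [11, 14] count calls to an unknown black-box function that may read the entire dataset. In our setting the problem is known in advance. The tolerance is also so large that a private algorithm could afford to erase everything it reads.

We disprove the statement by making erasure itself leak. Our input contains channels between pairs of secret keys. However a channel is edited, one of its keys can be recovered from the other, either directly or from the pattern of the edits. Arranging these channels in a tree gives a very tolerant decoder. We then build two *decoy* inputs that differ in few edges but look like genuine inputs with opposite answers. The channel adapts the chain structure of Boneh–Shaw fingerprinting codes [5], and fingerprinting codes were first used for privacy lower bounds in [6]. Hiding a small set of decisive positions is also the idea behind the black-box bounds [11, 14].

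Our contributions are these:

- We give a one-bit graph problem that can be solved with $n^{1/h}$ queries despite $n^{1-\gamma}$ edge edits. It needs $n^{c}$ queries under edge privacy with $\epsilon=(\log n)^{-O(h)}$, where $c>0$ depends only on $\gamma$.
- We deduce that privacy can square the approximation ratio of a sensitivity-one graph parameter.
- We prove a general amplification theorem for tolerant $r$-round algorithms on tables, with an exponent that is optimal up to a constant factor.

**Organization.** Section 2 fixes the models and two combinatorial tools. Section 3 proves the separation, Section 4 treats bounded adaptivity, and Section 5 lists open questions.

## 2 BACKGROUND

Logarithms are to base 2.

**Query Algorithms.** A graph algorithm may ask for the degree of a vertex, its $i$th neighbor, or whether two vertices are adjacent. The distance between graphs on $[n]$ is the number of edges on which they differ. We also consider *tables* $x\in\{0,1\}^N$, with bit queries and Hamming distance. We count queries and do not restrict computation. A number $y$ is a *$\rho$-approximation* of $f$ if $y\le f\le\rho y$. Algorithms must succeed with probability at least $2/3$.

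**Definition 1.** An algorithm *separates* classes $\mathcal C_0,\mathcal C_1$ *with tolerance $t$* if, for $\beta\in\{0,1\}$, it outputs $\beta$ with probability at least $2/3$ on every input within distance $t$ of $\mathcal C_\beta$.

A *noisy table* $\tilde x$ assigns a distribution on $\{0,1\}$ to each position, and each query returns an independent sample. Its distance from a table $x$ is $\sum_j\Pr[\tilde x_j\ne x_j]$. Ordinary tables are a special case.

**Differential Privacy.** Two inputs are neighbors if they are at distance 1. For graphs this gives edge-DP.

**Definition 2** ([7]). An algorithm $A$ is *$(\epsilon,\delta)$-DP* if $\Pr[A(x)\in S]\le e^\epsilon\Pr[A(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$. It is *$\epsilon$-DP* if $\delta=0$.

If $\delta\le\epsilon\le1$, then $e^\epsilon-1+\delta\le3\epsilon$. Hence, for inputs at distance at most $k$,

$$|\Pr[A(x)\in S]-\Pr[A(x')\in S]|\le3k\epsilon.\tag{1}$$

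**Codes.** Equip $\mathbb R^{\ell\times3}$ with the inner product $\langle D,D'\rangle=\frac1\ell\sum_{j,y}D_{j,y}D'_{j,y}$. For a code $E:[M]\to\{1,2,3\}^\ell$, let $\chi_\kappa$ have entry $1$ at $(j,y)$ if $y=E(\kappa)_j$, and entry $-1/2$ otherwise. The next lemma is a form of the Johnson bound.

**Lemma 1.** *For $0<\eta<1$ there is a code with $2\le\ell=O(\eta^{-4}\log M)$ such that, for every $D\in[0,1]^{\ell\times3}$, at most $9/\eta^2$ values $\kappa$ satisfy $\langle\chi_\kappa,D\rangle\ge\eta$.*

*Proof.* Choose the codewords independently and uniformly. Distinct vectors $\chi_\kappa$ have expected inner product 0. By Hoeffding's inequality and a union bound, some code makes all these products at most $\eta^2/6$. Also $\|\chi_\kappa\|^2=3/2$ and $\|D\|^2\le3$. If $p$ values qualify, Cauchy–Schwarz applied to the sum of their vectors gives $p^2\eta^2\le3(3p/2+p^2\eta^2/6)$. So $p\le9/\eta^2$. □

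**Sparse Comparison Graphs.** Results like the following are known from one-round approximate sorting [1]. We include a proof.

**Lemma 2.** *For large $b$ there is a graph $\Gamma$ on $[b]$, of maximum degree $O(\log^2b)$, such that in every orientation at least $b/4$ vertices each reach at least $b/4$ vertices.*

*Proof.* Let $g=\lceil\log b\rceil$ and $p=\lfloor b/(20(g+1))\rfloor$. Take a random graph with edge probability $C\log^2b/b$, for a large constant $C$. With high probability it has the stated maximum degree. By a union bound over at most $4^b$ pairs of sets, with high probability it also has an edge between any two disjoint sets of size $p$.

Given an orientation, sort its strongly connected components topologically. This yields a linear order of the vertices in which the higher endpoint of every edge reaches the lower one. Split the order into a bottom part, consecutive blocks $B_0,\dots,B_g$ of size $6p$, and a top part. The bottom and top parts can each be given at least $b/3$ vertices.

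We define sets $B_i'\subseteq B_i$ of size at least $5p$, starting with $B_0'=B_0$. Let $X\subseteq B_{i+1}$ be a largest set that has size at most $2p$ and at most $2|X|$ neighbors in $B_i'$. At least $p$ vertices of $B_i'$ have no neighbor in $X$, so $|X|<p$. Put $B_{i+1}'=B_{i+1}\setminus X$. By maximality, every nonempty $Y\subseteq B'_{i+1}$ with $|Y|\le p$ has more than $2|Y|$ neighbors in $B_i'$.

By induction, each vertex of $B_g'$ reaches at least $\min(p,2^i)$ vertices of $B'_{g-i}$. It therefore reaches $p$ vertices of $B_0$, and so all but at most $p$ bottom vertices. All but at most $p$ top vertices have a neighbor in $B_g'$. Finally, $b/3-p\ge b/4$. □

## 3 A SEPARATION FOR GENERAL ALGORITHMS

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all integers $1\le h\le c\sqrt{\log n}$. There are isomorphism-closed classes $\mathcal C_0,\mathcal C_1$ of graphs with $n$ vertices and $O(n)$ edges such that:*

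1. *An algorithm with at most $n^{1/h}$ degree and neighbor queries separates them with tolerance $n^{1-\gamma}$.*
2. *For $\epsilon=\delta=(\log n)^{-h-9}$, every $(\epsilon,\delta)$-edge-DP algorithm that separates them, even with tolerance 0, needs more than $n^c$ queries.*

For constant $h$ the privacy budget is inverse polylogarithmic. For $h=\lceil\sqrt{\log n/\log\log n}\,\rceil$, both the non-private query complexity and $1/\epsilon$ are $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.

**Corollary 1.** *Fix $\rho>1$ and use the parameters of Theorem 1. There is an isomorphism-invariant $f$ with edge sensitivity at most 1 and values $\Theta(n^{1-\gamma})$ that can be $\rho$-approximated on every graph with $n^{1/h}$ queries. For fixed $\rho'<\rho^2$, every $(\epsilon,\delta)$-edge-DP $\rho'$-approximation needs more than $n^c$ queries. This remains true if an additive error $o(n^{1-\gamma})$ is also allowed.*

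With unlimited queries, the Laplace mechanism [7] approximates this $f$ within $1+o(1)$. So privacy and query efficiency are each attainable alone.

We first prove the separation for tables and then encode tables as graphs.

### 3.1 The Hard Tables

Fix an integer $a\ge1$. Asymptotic notation in this section may depend on $a$. Let $\lambda$ be a large integer, let $1\le h\le\sqrt\lambda$, and set

$$Q=2^\lambda,\quad L=Q^a,\quad M=Q^8,\quad W=Q^3,\quad R=2LQ^6,$$
$$s=4\lambda,\quad b=s\lceil Q^{2/h}\rceil,\quad T=a\lambda+1,\quad \eta=1/(8T).$$

Here $L$ will be the tolerance and $Q$ the lower bound. Fix $E$ and $\Gamma$ from Lemmas 1 and 2, so that $\ell=O(\lambda^5)$. Take a complete $b$-ary tree of depth $h$. It has at most $Q^3$ nodes. Every node $v$ has a *key* $\kappa_v\in[M]$.

**Channels.** Place a copy of $\Gamma$ on the children of each internal node. Every edge $\{u,u'\}$ of such a copy, with $u<u'$, is a *channel*.

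A channel has $\ell$ columns. Each column consists of its own $2^{T+1}-1$ *records*, and each record stores a *token* in $[M]$. The *placement* of a column is an ordering of its records. It divides them into consecutive ordered *shells* $X_0,\dots,X_T$ with $|X_i|=2^i$.

At each level $0\le i<T$, one endpoint of the channel is the *speaker* and the other is the *listener*. The speaker is $u$ for even $i$ and $u'$ for odd $i$. In column $j$, the *level-$i$ array* has three rows of length $2^i$:

- Row $E(\kappa_{\rm speaker})_j$ lists the records of $X_i$.
- The other two rows list the first and second halves of $X_{i+1}$, in that order.

An *entry* $z$ is a tuple (channel, level, column, row, position). Its *payload* is $\kappa_u$ if it holds a record of $X_0$, and "blank" otherwise. The keys, placements and tokens together form the *core*.

**Gates.** Each internal node $v$, with children $u_1,\dots,u_b$, has a layered automaton that trades $b/4$ child keys for $\kappa_v$. Each layer $0,\dots,b$ has the states $(g,w)\in\{0,\dots,b\}\times[W]$, which carry distinct *names* from $[M]$. The start state is $(0,1)$ in layer 0.

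Two moves lead from a state in layer $i-1$ to layer $i$. The move "skip" preserves $g$. The move $\kappa_{u_i}$ replaces $g$ by $\min(g+1,b)$. The new value of $w$ is specified separately for each state and move.

**Dictionary.** The dictionary has a cell for every address of the following forms, where $\kappa,\tau,\nu\in[M]$ and $\mu\in[M]\cup\{\text{skip}\}$. A cell contains $\bot$ unless its condition holds.

| Address | Content | Condition |
|---|---|---|
| $\mathsf{leaf}(v)$ | $\kappa_v$ | $v$ is a leaf |
| $\mathsf{check}(v,\kappa)$ | 1 | $\kappa=\kappa_v$ |
| $\mathsf{list}(z,\kappa)$ | location of the record at $z$ | $\kappa$ is the listener's key |
| $\mathsf{open}(z,\kappa,\tau)$ | payload of $z$ | $\kappa$ is the listener's key and $\tau$ is the token of the record at $z$ |
| $\mathsf{start}(v)$ | name of the start state | $v$ is internal |
| $\mathsf{step}(v,i,\nu,\mu)$ | name of the next state | $\nu$ names a state in layer $i-1$ and $\mu$ is one of its moves |
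| $\mathsf{out}(v,\nu)$ | $\kappa_v$ | $\nu$ names a state in layer $b$ with $g\ge b/4$ |
| $\mathsf{answer}(\kappa)$ | $\beta$ | $\kappa$ is the root's key |

The table stores all of this in binary at fixed positions. Each record is stored once. Each $\mathsf{list}$ or $\mathsf{open}$ cell of level $i$ is stored $R/2^i$ times, and every other cell $R$ times. The total length is

$$N\le Q^3M^2R\,\lambda^{O(1)}\le LQ^{26}.$$

Let $\mathcal X_\beta$ be the set of all tables of this form with answer $\beta$. We call them *genuine*. A *random genuine table* makes all choices independently and uniformly: the keys, placements, tokens, naming of each layer, and new values of $w$.

### 3.2 A Tolerant Algorithm

To read a cell, the algorithm reads a uniformly random copy of it.

---

**Algorithm 1** Tolerant Decoder

**Listen**$(v,v')$, for a channel $\{v,v'\}$ with $\kappa_v$ known:

1. For every level at which $v$ listens, every column $j$ and every row $y$, repeat the following $\Theta(\lambda/\eta^2)$ times. Choose a uniform entry $z$ of the row, locate its record with $\mathsf{list}(z,\kappa_v)$, read a value $\tau$ from that record, and read $\mathsf{open}(z,\kappa_v,\tau)$.
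2. For each such level, let $\hat D_{j,y}$ be the fraction of these $\mathsf{open}$ reads that returned $\bot$.
3. Take as candidates all payloads seen, and all $\kappa$ with $\langle\chi_\kappa,\hat D\rangle\ge\eta$ at some level. Return a candidate accepted by $\mathsf{check}(v',\cdot)$, if there is one.

**Main procedure.** Make $5\cdot4^h$ independent trials of the following steps, and output 0 if all fail.

1. Choose a uniform leaf $v$ and read $\mathsf{leaf}(v)$.
2. Starting from $v$, search the copy of $\Gamma$ that contains $v$. Whenever a node's key becomes known, call Listen on each of its channels.
3. If fewer than $b/4$ keys are found, end the trial. Otherwise run the parent's gate, skipping the unknown keys, to obtain the parent's key.
4. If the parent is the root, output the content of $\mathsf{answer}(\kappa_{\rm root})$. Otherwise replace $v$ by its parent and go to step 2.

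---

**Lemma 3.** *Algorithm 1 makes at most $4^hb\,\lambda^{O(1)}$ queries. On every noisy table within distance $L$ of some $x\in\mathcal X_\beta$, it outputs $\beta$ with probability at least $0.9$.*

*Proof.* Lemma 1 bounds the number of candidates, so each call to Listen costs $\lambda^{O(1)}$ queries. A trial makes $O(hb\lambda^2)$ calls and $O(hb)$ further cell reads. This gives the query bound. Since $h\le\sqrt\lambda$, for large $\lambda$ we have

$$4^hb\,\lambda^{O(1)}\le Q^{5/h}.\tag{2}$$

*Dictionary reads.* Any one dictionary read uses any fixed copy with probability at most $1/R$. For a level-$i$ cell, this is because the entry is uniform among $2^i$ entries and the copy is uniform among $R/2^i$ copies. Each such read is therefore wrong with probability at most $L/R$. By (2), some dictionary read is wrong with probability $O(1/Q)$. It thus suffices to analyze a run in which only the records are noisy.

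*Every channel works in some direction.* Define the *damage* of a record as the probability that reading it does not return its token in $x$. The damages sum to at most $L$. Fix a channel $\{u,u'\}$ with $u<u'$. Let $\phi_i$ be the average damage in shell $i$, taken over all columns. Then $\phi_T\le L/(\ell2^T)\le1/4$.

Suppose $\phi_0\le1/2$. Then some record of shell 0 has damage at most $1/2$, and it fills a row of a level-0 array. The listener there is $u'$. So Listen$(u',u)$ sees the payload $\kappa_u$ except with probability $Q^{-6}$.

Suppose instead that $\phi_0>1/2$. Then $\phi_i-\phi_{i+1}\ge1/(4T)=2\eta$ for some $i$. Let $D_{j,y}$ be the average damage in row $y$ of column $j$ at that level. The layout of the arrays gives

$$\langle\chi_{\kappa_{\rm speaker}},D\rangle=\phi_i-\phi_{i+1}\ge2\eta.$$

An $\mathsf{open}$ read returns $\bot$ exactly when the value read from the record is wrong. By Hoeffding's inequality, the listener's estimates satisfy $\max_{j,y}|\hat D_{j,y}-D_{j,y}|\le\eta/2$ except with probability $Q^{-6}$. The inner product then changes by at most $\eta$, so the speaker's key is a candidate and is returned.

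*Climbing the tree.* Orient each channel from an endpoint that can recover the other's key as above. This orientation depends on $x$ and the noisy table, but not on the algorithm's coins. Call a non-root node *strong* if it reaches at least $b/4$ nodes in its copy of $\Gamma$. By Lemma 2, at least a quarter of the children of each internal node are strong.

So with probability at least $4^{-h}$, every non-root node on the path to a uniform leaf is strong. Some trial picks such a leaf with probability at least $1-e^{-5}$. By a union bound, all calls along oriented channels succeed with probability $1-O(1/Q)$. That trial then obtains the root's key. The $\mathsf{check}$ cells ensure that no trial uses a wrong key. □

### 3.3 Two Nearby Decoys

**Lemma 4.** *There is a random pair of tables $(x^0,x^1)$, always at distance at most $k=O(s^h\lambda^8)$, with the following property. For each $\beta$ and each $Q$-query algorithm, the transcripts on $x^\beta$ and on a random genuine table in $\mathcal X_\beta$ have total variation distance $o(1)$.*

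*Proof.* For each internal node $v$, independently choose a uniform set $Z_v$ of $s$ children. The root is *special*, and so is every member of $Z_v$ for special $v$. All other nodes are *ordinary*.

*Two cores.* We build versions 0 and 1 of the core. An ordinary node has one uniform key, shared by both versions. A special node has a uniform ordered pair of distinct keys $(\kappa_v^0,\kappa_v^1)$.

Choose the placements of version 0 uniformly. Version 1 uses the same placements, except on channels with exactly one special endpoint. On such a channel, consider the levels $i$ at which that endpoint speaks. These levels have the same parity, so the sets $X_i\cup X_{i+1}$ are disjoint. In each column, reorder the records within each of these sets so that *the level-$i$ array is identical in the two versions*. That is, version 1 takes $X_i$ to be the row selected by the speaker's version-1 key, and takes $X_{i+1}$ to be the other two rows.

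If $u<u'$ with $u$ special and $u'$ ordinary, call the $3\ell$ records in the level-0 arrays of their channel *doubled*. A doubled record has a uniform ordered pair of distinct tokens, one for each version. Every other record has one shared uniform token.

Each version-1 placement is a uniform placement composed with a permutation that depends only on the keys and the sets $Z_v$. So the placements of either version are uniform and independent of all keys and all $Z_v$. Two facts follow for each $\beta$.

- **(F1)** Core $\beta$ is distributed as a random genuine core and is independent of the sets $Z_v$.
- **(F2)** Call the version-$(1-\beta)$ key of a special node, or token of a doubled record, *foreign*. Given core $\beta$ and the sets $Z_v$, each foreign value is uniform on $M-1$ possibilities.

*One dictionary.* For the $\mathsf{check}$, $\mathsf{list}$, $\mathsf{open}$ and $\mathsf{answer}$ cells, take the union of the non-$\bot$ cells of the two versions, where version $\beta$ has answer $\beta$. No address receives two different contents:

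- Cells that require a special node's key have different addresses in the two versions.
- Cells that concern only ordinary nodes agree.
- At a level with an ordinary listener and a special speaker, the arrays agree. The payloads can differ only at level 0, and there the tokens, and hence the addresses, differ.

Set $\mathsf{leaf}(v)=\bot$ for special leaves. Ordinary leaves keep their keys. Ordinary internal nodes have only ordinary children and receive random genuine gates.

The gate of a special node $v$ has states $(g,w,\sigma)$ with $\sigma\in\{*,0,1\}$, and starts at $(0,1,*)$. At a special child $u$, both $\kappa_u^0$ and $\kappa_u^1$ are moves. The move $\kappa_u^{\beta}$ increments $g$ as before and sets $\sigma=\beta$. All other moves preserve $\sigma$. Names and new values of $w$ are uniform, as before. A final state releases $\kappa_v^\sigma$ if $g\ge b/4$ and $\sigma\ne*$, and releases $\bot$ otherwise.

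The table $x^\beta$ consists of this common dictionary and the tokens of version $\beta$. The two tables differ only in doubled records. There are at most $2s^h$ special nodes. Each lies on $O(\lambda^2)$ channels, and each channel has at most $3\ell$ doubled records of $8\lambda$ bits. This proves the bound on $k$.

*An ideal oracle.* Fix $\beta$. We may let each query return the whole cell or record that contains the requested bit. We use lazy sampling of names, as in generic-group arguments [12].

The ideal oracle draws a random genuine core and answers all queries outside the gates as a genuine table with answer $\beta$ would. Within a gate, it associates each name it has returned with the sequence of moves leading to it. It answers as follows.

- A new $\mathsf{start}$ query, or a new valid move from a returned name, receives a uniform name among those not yet returned or queried in the relevant layer.
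- An $\mathsf{out}$ query on a returned name receives $\kappa_v$ if its sequence uses at least $b/4$ keys.
- Repeated queries receive their earlier answers, and all other gate queries receive $\bot$.

We couple this oracle with $x^\beta$ by giving it core $\beta$. Consider five bad events.

1. A query uses the name of a state before that name has been returned.
2. A new move arrives at a state whose name has already been returned.
3. A query uses a foreign key or token in the field for its own node or record.
4. An $\mathsf{out}$ query at a node $v$ has a sequence with at least $b/4$ keys, none belonging to a member of $Z_v$.
5. A query asks for $\mathsf{leaf}(v)$ with $v$ special.

Until a bad event occurs, the names of the undiscovered states in a layer form a uniform injection into the names not yet returned or queried. Each new state thus receives a name with the ideal distribution. At a special gate, every sequence with at least $b/4$ keys that is submitted to $\mathsf{out}$ has $\sigma=\beta$. Every cell contributed only by the other version requires a foreign value. So the transcripts can be coupled to agree until the first bad event.

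Condition on both cores and on the sets $Z_v$. Given no earlier bad event, a query causes event 1 with probability at most $3(b+1)W/(M-2Q)$. It causes event 2 with probability at most $Q/W$, because the new $w$ is uniform. Since $b\le Q^3$, these probabilities sum to $O(1/Q)$ over all queries.

It suffices to bound events 3–5 in the ideal transcript, which depends only on core $\beta$ and independent coins. An address contains at most two keys or tokens, so by (F2) event 3 has probability at most $2Q/(M-1)$. By (F1), event 4 has probability at most $Q(3/4)^s=o(1)$. Also by (F1), event 5 has probability at most $Q(s/b)^h\le1/Q$.

Hence $x^\beta$ is $o(1)$-indistinguishable from the ideal oracle. So is a random genuine table, for which only events 1 and 2 arise. □

**Lemma 5.** *If $\delta\le\epsilon\le1/(30k)$, no $(\epsilon,\delta)$-DP algorithm with at most $Q$ queries separates $\mathcal X_0$ and $\mathcal X_1$, even with tolerance 0.*

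*Proof.* By Lemma 4, such an algorithm outputs 1 with probability at least $2/3-o(1)$ on $x^1$ and at most $1/3+o(1)$ on $x^0$. Averaging (1) over the pair shows that these probabilities differ by at most $1/10$, a contradiction. □

### 3.4 From Tables to Graphs

**Lemma 6.** *For large $n$ there are an integer $m$ with $2^m=\Theta(n/\log^2n)$ and a map $x\mapsto G_x$ from tables of length $2^m$ to graphs with $n$ vertices and $O(n)$ edges, such that:*

1. *Each bit of $x$ controls one edge, and each adjacency list depends on at most one bit.*
2. *Let $1\le t\le2^m/4$, and let $G$ be within distance $t$ of a graph isomorphic to $G_x$. Using $O(m^3)$ degree and neighbor queries to $G$ per read, one can simulate a noisy table within distance $25t$ of $x$.*

*Proof.* Take the butterfly with vertices $(i,z)$, for $0\le i\le m$ and $z\in\{0,1\}^m$. Join $(i-1,z)$ to $(i,z')$ when $z$ and $z'$ agree outside coordinate $i$. Attach pendant vertices so that $(i,z)$ has degree $4i+4+2z_i$, where $z_0=0$. For each $z$, add one more vertex and join it to $(m,z)$ exactly when $x_z=1$. Take the largest $m$ for which this uses at most $n$ vertices, and pad with isolated vertices. Part 1 is immediate.

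To read position $j\in\{0,1\}^m$, sample up to $O(m^3)$ uniform vertices until one has degree 4. Then, for $i=1,\dots,m$, move to a neighbor with $\lfloor\deg/2\rfloor=2i+2+j_i$. Return the parity of the last degree. Return 0 if a step fails or the current degree exceeds $4m+7$. In $G_x$, this procedure follows the butterfly route from a level-0 vertex to $(m,j)$ and returns $x_j$. Separate reads use independent coins, so they define a noisy table.

We bound the error probabilities, summed over all $j$. At most $2t$ vertices are endpoints of edits. So at least $2^{m-1}$ vertices have degree 4, and each is the start with probability at most $2^{1-m}$. There are three sources of error.

- No start is found. This has probability at most $2^{-m}$ and contributes at most 1.
- The start is not a level-0 vertex. There are at most $2t$ such starts, and they contribute at most $4t$.
- The route contains an endpoint of an edit, or a neighbor of one in $G_x$. There are at most $10t$ such butterfly vertices. Each lies on exactly $2^m$ routes, so they contribute at most $20t$.

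The total is at most $25t$. □

*Proof of Theorem 1.* Choose $a$ with $a/(a+27)>1-\gamma$. Put $\lambda=\lfloor\log n/(a+27)\rfloor$ and $c=1/(a+28)$. For large $n$ we have

$$N\le2^m,\qquad 25n^{1-\gamma}\le L\le 2^m,\qquad Q\ge n^c,\qquad h\le\sqrt\lambda.$$

Pad the tables with zeros to length $2^m$. Let $\mathcal C_\beta$ consist of all graphs isomorphic to $G_x$ for some $x\in\mathcal X_\beta$.

Run Algorithm 1 on the noisy table of Lemma 6. By Lemma 3, this separates the classes with tolerance $n^{1-\gamma}$. The extra factor $O(m^3)$ is absorbed in (2), so the number of queries is at most $Q^{5/h}\le n^{1/h}$.

By part 1 of Lemma 6, an edge-DP graph algorithm gives a table algorithm with the same privacy parameters and no more queries. Since $s\le\log n$, we have $30k\le(\log n)^{h+9}$ for large $n$. Lemma 5 completes the proof. □

The same argument applies when a query returns an entire adjacency list, as in the access model of [13].

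*Proof of Corollary 1.* Let $t=n^{1-\gamma}$, $B=t/\rho^2$ and $g_\beta(G)=\max\{0,1-\mathrm{dist}(G,\mathcal C_\beta)/t\}$. By part 1 of Theorem 1, $g_0$ and $g_1$ are never both positive. Define

$$f=\rho B-(\rho-1)B\,g_0+(\rho^2-\rho)B\,g_1.$$

Its sensitivity is at most $(\rho^2-1)B/t<1$.

Run the separating algorithm, and report $B$ on output 0 and $\rho B$ on output 1. If $g_0>0$, then $f\in[B,\rho B]$ and the output is 0 with probability at least $2/3$. If $g_1>0$, then $f\in[\rho B,\rho^2B]$ and the output is 1 with probability at least $2/3$. Otherwise $f=\rho B$, and both reports are $\rho$-approximations.

Finally, $f=B$ on $\mathcal C_0$ and $f=\rho^2B$ on $\mathcal C_1$. Thresholding a private $\rho'$-approximation with additive error $o(B)$ would separate the classes privately. □

## 4 ALGORITHMS WITH FEW ROUNDS

An algorithm has *$r$ rounds* if it makes its queries in $r$ batches, each depending only on its coins and the answers to earlier batches. For tables, which include adjacency matrices, the number of rounds determines the worst-case price of privacy. The upper bound locates frequently queried positions by simulation, an idea that goes back to [10], and masks them before they are read.

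**Theorem 2.**

1. *There is an absolute constant $C$ such that the following holds for $q\ge2$ and $0<\epsilon\le1$. Suppose an $r$-round, $q$-query algorithm separates two classes of tables with tolerance $(q/\epsilon)^{Cr}$. Then an $\epsilon$-DP algorithm with at most $(q/\epsilon)^{Cr}$ queries separates them with tolerance 0.*
2. *Fix integers $r\ge7$ and $p\ge1$. For infinitely many $q$, some pair of classes of tables is separated with tolerance $q^p$ by an $r$-round, $q$-query algorithm, while every $(1/q)$-DP algorithm separating them needs $q^{\Omega(r)}$ queries. The implied constant is absolute.*

*Proof of part 1.* Assume $r\le q$. By a constant number of parallel repetitions, assume the given algorithm $A$ succeeds with probability $0.99$. Choose an integer $K=(q/\epsilon)^{O(1)}$, with $K\ge2$, such that

$$\pi:=\frac{6r\ln(qK^r)}{K}\le\frac{\epsilon}{100q}.$$

Put $m_i=K^{r+1-i}$. We construct sets of positions $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r$. In a *masked run* of $A$, a round-$i$ query in $S_i$ is answered 0 without reading the table. All other queries are answered truthfully.

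In stage $i=1,\dots,r$, start $m_i$ fresh masked runs and answer their first $i-1$ rounds. Form $S_i$ by adding their round-$i$ queries to $S_{i-1}$. In stage $r+1$, make one complete masked run and release its output, flipped with probability $1/4$. This uses at most $2qK^r$ queries.

Given $S_1,\dots,S_{i-1}$, let $w_i(j)$ be the probability that a fresh masked run queries position $j$ in round $i$. Let $\theta_i=\max_{j\notin S_i}w_i(j)$. At most $q/\theta$ positions have $w_i(j)\ge\theta$, and each stays outside $S_i$ with probability at most $e^{-\theta m_i}$. Taking $\theta=2\ln(qm_i)/m_i$ gives

$$\mathbb E[\theta_i]\le3\ln(qm_i)/m_i.$$

*Privacy.* Round-$i$ queries are answered only in stages after $i$, and these stages contain at most $2m_i/K$ runs. So a fixed position is ever read with probability at most $\sum_i(2m_i/K)\,\mathbb E[\theta_i]\le\pi$. With the same coins, executions on neighboring tables agree until the differing position is read. Their output probabilities thus differ by at most $\pi$. Each output has probability at least $1/4$, so the ratio is at most $1+4\pi\le e^\epsilon$.

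*Accuracy.* Let $x'$ be the input with all positions in $S_r$ set to 0. It is within distance $2qK^r$ of the input and is independent of the final run's coins. The final run agrees with $A(x')$ unless, in some round $i$, it queries a position of $S_r\setminus S_i$. That set has size at most $2qm_i/K$, so this happens with probability at most $q\pi\le0.01$. The released bit is correct with probability at least $\frac34\cdot0.98>\frac23$. □

*Proof of part 2.* Use the construction of Section 3 with $h=\lfloor(r-2)/5\rfloor$, $a=6p$ and $q=\lceil Q^{5/h}\rceil$. Then $L\ge q^p$. We make two changes.

First, let $\Gamma$ be the complete graph. In a tournament on $b$ vertices, fewer than $b/2+1$ vertices have out-degree below $b/4$. So at least $b/4$ children obtain enough keys from one parallel batch of Listen calls, and no further search is needed.

Second, replace the gate of $v$ by cells $\mathsf{gate}(v,\mu_1,\dots,\mu_b)$. Such a cell contains $\kappa_v$ if every $\mu_i$ is either "skip" or the key of the $i$th child, and at least $b/4$ of them are keys. The table becomes longer, which does not affect the statement.

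Each level of the tree now takes five rounds: $\mathsf{list}$, record, $\mathsf{open}$, $\mathsf{check}$ and $\mathsf{gate}$. With the trials run in parallel, the proof of Lemma 3 gives an algorithm with $5h+2\le r$ rounds, at most $q$ queries, and tolerance $L$.

In the decoys, a special node receives the $\mathsf{gate}$ cells of both versions that use at least one special child's key. These addresses are distinct across versions. The ideal oracle is now simply a random genuine table, and events 1 and 2 of Lemma 4 disappear. Event 4 refers to the keys in a $\mathsf{gate}$ address, and events 4 and 5 keep their bounds. Event 3 has probability at most $bQ/(M-1)=o(1)$.

The decoys are at distance $k=O(s^hb\ell\lambda)\le q/30$ for large $\lambda$. By the proof of Lemma 5, every $(1/q)$-DP algorithm needs more than $Q\ge q^{h/6}=q^{\Omega(r)}$ queries. □

## 5 DISCUSSION

Theorem 1 shows that few queries, low sensitivity and large tolerance together do not imply efficient privacy. Any general amplification principle must also use the structure of the algorithm. Theorem 2 shows that, for tables, bounded adaptivity is enough.

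Several questions remain. Our separation uses a vanishing $\epsilon$ and makes no claim about constant $\epsilon$. It would be interesting to obtain $n^{o(1)}$ non-private queries and inverse polylogarithmic $\epsilon$ at the same time. The exponent $c$ is small, and we do not know whether it can approach 1. Corollary 1 squares the approximation ratio, and the loss for parameters approximable on all graphs might be a higher power. Finally, our parameter is built for the purpose, and it is open whether a classical graph parameter behaves in the same way.
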